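\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\epsilon}

\title{A Threshold Law for Worst-Case Channel Feedback\\ under General Interference Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Max-Weight scheduling is throughput optimal when all channel states are known for free. We ask how much of its rate region survives when every channel report and every broadcast uses a fixed fraction of the slot. The network is single-hop, with $N$ links, $L$ positive rates, collision-free reports, and an arbitrary downward-closed family of schedules of size at most $d$. We show that the worst case over channel laws is governed by a static function $\gamma(C)$ of the network, its correlation gap under $C$-fold oversampling. An algorithm that uses no statistics achieves the fraction $\gamma(C)-\eps$ of the region if a slot has room for $O_\eps(C^2d\log(2NL))$ messages. If a slot has room for only $O_\eps(C/d)$ messages, with a suitable constant, then for some ON/OFF channel no policy achieves $\gamma(C)+\eps$. We then prove that every class of networks closed under deleting links has a threshold $\gamma^*$. Any fraction below $\gamma^*$ is achieved with $f(d)\log(2NL)$ messages, for some function $f$. Any fraction above $\gamma^*$ requires $\Omega(N)$ messages on some network and channel, and $N^{\Omega(1)}$ messages even on some channel with independent links and known statistics.
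\end{abstract}

\section{Introduction}
A wireless scheduler must decide in each slot which links transmit. Interference limits the sets of links that can be active together, and fading changes the value of each set from slot to slot. The Max-Weight rule of Tassiulas and Ephremides \cite{TE92} picks the feasible set with the largest sum of queue length times rate. It stabilizes the network whenever this is possible, provided that the channel state information (CSI) of every link is available at no cost.

Karaca, Sarikaya, Ercetin, Alpcan and Boche \cite{Karaca} charge for this information. In their model a report or a broadcast takes a fraction $\beta$ of the slot, and a user that stays silent costs nothing. Their SDF algorithm broadcasts the rate of the user with the longest queue, and only users with a higher rate reply. This saves a constant factor in a single cell, but the number of replies remains linear in the number of users. The larger question behind their work is how close a scheduler can come to the full rate region with little feedback, no statistics, and correlated or non-stationary channels.

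Two examples show that the answer depends on the interference structure. In a single cell, the best of $N$ users can be found with $O(\log N)$ messages on average \cite{MMM}. Now group the links into $N/2$ pairs and allow one pair to transmit at a time. Suppose that one random link of each pair is ON, except in one random pair where both are ON. Max-Weight is trivial to compute, yet the good pair cannot be found without $\Omega(N)$ reports. With fewer reports, about half of the throughput is lost.

In this work we identify what separates such networks. Take a time-sharing of schedules, sample each link independently at $C$ times its time share, and compare the best schedule in the sample with the time-sharing. The worst ratio, $\gamma(C)$, involves no queues, channel statistics or protocols.

Our contributions are the following.
\begin{itemize}
\item We give one algorithm for all downward-closed families of schedules. With a budget of $1/\beta=O(C^2d\eps^{-4}\log(2NL))$ messages, it achieves the fraction $\gamma(C)-6\eps$ of the full rate region (Theorem~\ref{thm:ach}). Here $d$ is the largest size of a schedule and $L$ is the number of positive rates. The guarantee holds slot by slot, so it covers correlated and non-stationary channels.
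\item We prove a converse for every network. If $1/\beta\le \eps C/(2d\ln(1/\eps))$, then for some ON/OFF channel no policy achieves $\gamma(C)+4\eps$ (Theorem~\ref{thm:conv}).
\item We prove that every class of networks closed under deleting links has a sharp threshold (Theorem~\ref{thm:main}). Below it, feedback logarithmic in $NL$ suffices for each fixed $d$. Above it, the worst network and channel need linear feedback, the same order as probing every link. Independent links with known statistics still need polynomial feedback in the worst case.
\item The threshold is $1$ for matroid and node-exclusive constraints, and exactly $1/\kappa$ for conflict graphs of interference degree at most $\kappa$ (Theorem~\ref{thm:ex}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents and analyzes the algorithm. Sections~\ref{sec:conv} and~\ref{sec:class} prove the converse and the threshold law. Section~\ref{sec:ex} treats specific interference models, and Section~\ref{sec:end} concludes.

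\section{Related Works}\label{sec:rel}
The goals set in \cite{Karaca} are simplicity, good performance, and operation without statistics. We address the rate region and operation without statistics, and we measure cost in messages. Three lines of work are relevant.

\textbf{Scheduling with limited CSI}: The policies of \cite{GCS} and \cite{CPAK} choose which channels to probe from a known channel law, and \cite{Neely} learns the required averages. In these works the controller learns a channel only by probing it. Threshold feedback \cite{GA,QB} and SDF \cite{Karaca} let users select themselves, in a single cell. In distributed monitoring, the largest of $N$ values is found with $O(\log N)$ messages \cite{MMM}, and the $d$ largest with $O(d+\log N)$ messages \cite{BFMM}. We use the protocol of \cite{MMM} as a first step.

\textbf{Adaptive sampling}: Clarkson \cite{Clarkson} solves linear programs by sampling constraints and doubling the weight of violated ones. Related methods simulate the greedy algorithm \cite{KMVV} and approximate matchings \cite{Assadi} and matroid intersections \cite{Quanrud}. Up to logarithmic factors, and in other computational models, such methods already give the kind of upper bounds found in Section~\ref{sec:ex}. Each relies on a greedy property or a duality theorem for its constraint. Our update of the reporting probabilities follows \cite{Clarkson,Assadi}, and Lemma~\ref{lem:msg} is a leave-one-out argument in the style of \cite{GW}. The new step is to replace the dual solution by phantom samples. These exist for every constraint, and their guarantee is matched by a converse. They are steered by the entropic method of \cite{KWK}.

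\textbf{Correlation gap}: The quantity $\gamma(1)$ is a Poisson version of the correlation gap \cite{ADSY,CVZ}, and our use of Poisson clocks comes from \cite{CCPV}. Dughmi, Kalayci and Patel \cite{DKP} show that the correlation gap gives a non-adaptive way to choose queries when elements are active independently with a known probability. They improve on it by oversampling for particular constraints. We know of no earlier result in which this gap bounds adaptive feedback from both sides for all constraints, and of no earlier threshold law of the kind in Theorem~\ref{thm:main}. The correlated channel used for that theorem is modeled on the hard distribution for multiparty disjointness \cite{BJKS}.

\section{System Model}\label{sec:model}
A controller serves $N$ single-hop links in slotted time. A set of links that may transmit together is a \emph{schedule}. The family $\I$ of schedules contains every single link, is closed under taking subsets, and is known to all parties. We call $\I$ the \emph{network}, and the largest size $d$ of a schedule its \emph{rank}. The cell of \cite{Karaca} has $d=1$.

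In slot $t$, link $i$ has a rate $R_i(t)\in\{0,r_1,\dots,r_L\}$, initially known only to that link. A channel is ON/OFF if all rates lie in $\{0,r_1\}$. The controller knows the queue lengths $Q_i(t)$. Arrivals $A_i(t)$ are bounded and the queues start empty.

\subsection{Channel Probing Model}
A slot begins with finitely many rounds. In a round the controller broadcasts, and then any link may report its identity and rate. A link decides whether to report from its own channel, the broadcasts and random coins. As in \cite{Karaca}, reports do not collide, each broadcast message and each report takes a fraction $\beta$ of the slot, and only links that have reported can be scheduled. We assume that $b=1/\beta$ is an integer and call it the \emph{budget}. If $M(t)$ messages are sent and the schedule $I(t)$ is chosen, then
\[
D_i(t)=[1-\beta M(t)]^+R_i(t)\mathbf 1\{i\in I(t)\},\qquad
Q_i(t+1)=[Q_i(t)+A_i(t)-D_i(t)]^+ .
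\]
An exchange that fills the slot is abandoned. The network is \emph{stable} if $\limsup_t t^{-1}\sum_{s<t}\sum_i\E Q_i(s)<\infty$.

A \emph{channel law} is a distribution of the rate vector, with any correlation between links, drawn independently in each slot. Its hypothetical region $\Lambda_h$ consists of the nonnegative vectors dominated by a mean service vector attainable with free CSI. For $w\ge0$,
\[
\max_{\lambda\in\Lambda_h}w\cdot\lambda=\E\max_{I\in\I}\sum_{i\in I}w_iR_i .
\]

\begin{definition}
A policy \emph{achieves the fraction} $\alpha$ for a channel law if, for every $\alpha'<\alpha$, it stabilizes all i.i.d.\ arrival processes that are independent of the channel and have mean in $\alpha'\Lambda_h$.
\end{definition}

\subsection{The Oversampled Correlation Gap}
Write $w(I)=\sum_{i\in I}w_i$ and $v_w(S)=\max\{w(I):I\in\I,\ I\subseteq S\}$. Let $P$ be the convex hull of the indicator vectors of schedules. For a vector $x\ge0$, give each coordinate $i$ an independent Poisson clock of rate $x_i$. Let $\Pi(x)$ be the set of clocks that ring by time $1$. It contains $i$ with probability $1-e^{-x_i}$.

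\begin{definition}
For $C\ge1$,
\[
\gamma(C)=\inf\left\{\frac{\E\, v_w(\Pi(Cx))}{w\cdot x}:\ w\ge0,\ x\in P,\ w\cdot x>0\right\}.
\]
\end{definition}

The function $\gamma$ is nondecreasing, and a single link shows that $\gamma(C)<1$. Differentiation gives, for any set function $F$,
\begin{equation}\label{eq:der}
\frac{d}{du}\E F(\Pi(uCx))=C\sum_i x_i\,\E\big[F(\Pi(uCx)\cup\{i\})-F(\Pi(uCx))\big].
\end{equation}

\section{Scheduling with Pivotal Feedback (SPF) Algorithm}\label{sec:alg}
All parties hold a common estimate $W_i$ of each queue length. An \emph{element} $e=(i,\ell)$ stands for link $i$ at rate $r_\ell$ and has weight $w_e=W_ir_\ell$. Elements of weight zero are discarded. A set of elements is \emph{feasible} if its links are distinct and form a schedule. Let $v(S)$ be the largest weight of a feasible subset of $S$.

Let $X$ be the set of elements that describe the true rates in the current slot. Then $v(X)$ is the Max-Weight value. Each link acts for its own element of $X$, and the controller rebroadcasts every report.

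\medskip\noindent\textbf{SPF Algorithm}. The parameters are $C\ge1$ and $0<\eps\le1/4$. Put $\gamma=\gamma(C)$, $\eta=\eps/C$ and $T=\lceil C\eps^{-2}\log_2(2NL)\rceil$.

\noindent\textit{(1) probing decision}:
\begin{itemize}
\item Step 1: For one link $i$, taken cyclically, set $W_i=\lfloor Q_i(t)\rfloor$ and broadcast the change in $W_i$.
\item Step 2: For $j=0,\dots,\lceil\log_2N\rceil$, each $e\in X$ that is heavier than all elements reported so far reports with probability $\pi_j=\min(1,2^j/N)$. Let $S_0$ be the set reported. If it is empty, stay idle. Otherwise it contains a heaviest element of $X$.
\item Step 3: Let $U$ be the set of all elements no heavier than that one, and let $n=|U|$. Let $\mathcal P$ be the convex hull of the indicators of feasible subsets of $U$. The controller sets $x_1(e)=1/n$ on $U$, so that $x_1\in\mathcal P$. Each $e\in X$ sets $p_1(e)=1/N$.
\item Step 4: For $k=1,\dots,T$:
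\begin{enumerate}
\item[(a)] Each $e\in X\setminus S_{k-1}$ reports independently with probability $\min(1,p_k(e))$. Let $S_k$ be the set reported so far.
\item[(b)] The controller draws $u$ uniformly from $[0,1]$ and broadcasts a fresh \emph{phantom set} $H_k=\Pi(uCx_k)$. Define
\[
y_k(e)=\frac{v(S_k\cup H_k\cup\{e\})-v(S_k\cup H_k)}{w_e}\in[0,1].
\]
\item[(c)] Each $e\in X\setminus S_k$ sets $p_{k+1}(e)=(1-\eta)(1+y_k(e))\,p_k(e)$.
\item[(d)] The controller sets $\tilde x_k(e)=x_k(e)\big(1+\eta(\gamma-Cy_k(e))\big)$. It lets $x_{k+1}$ minimize $\mathrm{KL}(\cdot\,\|\tilde x_k)$ over $\mathcal P$, where
\[
\mathrm{KL}(z\|x)=\sum_{e\in U}w_e\Big(z(e)\ln\frac{z(e)}{x(e)}-z(e)+x(e)\Big).
\]
\end{enumerate}
\end{itemize}
\noindent\textit{(2) scheduling decision}: Announce and serve a feasible subset of $S_T$ of maximum weight.

\medskip\textbf{Intuition:} A link that would improve the reported schedule should become more likely to report. However, links may be useful only together, as in the example with pairs. Phantom elements stand in for the missing partners. Step 4(d) moves $x_k$ toward valuable schedules whose elements are seldom pivotal. By the definition of $\gamma$, even these are pivotal fairly often while $v(S_k)$ is small. The elements of the true optimum are then pivotal often as well, and this forces them to report.

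Each message carries one element, one control symbol, or one queue change of size $O(N)$. Any nonnegative lower bound on $\gamma(C)$ may replace $\gamma$, both in the algorithm and in its guarantee. SPF needs Max-Weight computations and a convex minimization. We do not claim that these are efficient for every $\I$.

\subsection{Analysis of SPF Algorithm}
\begin{theorem}\label{thm:ach}
There is an absolute constant $c_0$ with the following property. Let $\alpha=\gamma(C)-6\eps>0$ and $b\ge c_0C^2d\eps^{-4}\log(2NL)$. Then SPF achieves the fraction $\alpha$ for every channel law.

More generally, consider any channel and arrival processes that are independent of the coins of SPF, with history $\mathcal F_t$ before slot $t$. SPF stabilizes the network if there are an integer $\tau\ge1$ and $\zeta>0$ such that
\begin{equation}\label{eq:load}
\sum_{s=t}^{t+\tau-1}\E\Big[\alpha\max_{I\in\I}\sum_{i\in I}q_iR_i(s)-q\cdot A(s)\ \Big|\ \mathcal F_t\Big]\ge\zeta\sum_iq_i
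\end{equation}
for all $t$ and all $q\ge0$ that vanish on the links without traffic.
\end{theorem}

The proof has three parts. We bound the number of messages, then the weight of the schedule, and finally the queue drift. In the first two parts $W$ and $X\neq\emptyset$ are fixed, and the algorithm is run to completion regardless of the slot length.

\begin{lemma}\label{lem:msg}
The number $M$ of messages satisfies $\E M=O(C^2d\eps^{-3}\log(2NL))$.
\end{lemma}
\begin{IEEEproof}
Suppose that at least $h$ elements are still eligible after round $j$ of Step 2. Then the $h$ heaviest elements were eligible and silent in that round, which has probability at most $(1-\pi_j)^h$. So at most $1/\pi_j$ elements remain eligible on average. Every round of Step 2 therefore has at most two reports on average.

For Step 4, put $\Phi_k=\sum_{e\in X\setminus S_{k-1}}p_k(e)$. The mean number of reports in round $k$ is at most $\E\Phi_k$, and
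\[
\Phi_{k+1}\le(1-\eta)\Phi_k+\sum_{e\in X\setminus S_k}p_k(e)y_k(e).
\]
Condition on the earlier rounds and on $H_k$. The coins of Step 4(a) are still independent. For $e\in X\setminus S_{k-1}$ let
\[
\Delta_e=\frac{v(S_k\cup H_k\cup\{e\})-v((S_k\setminus\{e\})\cup H_k)}{w_e}\in[0,1].
\]
This quantity does not depend on the coin of $e$, and it equals $y_k(e)$ when $e\notin S_k$. Hence
\[
\E\big[p_k(e)y_k(e)\mathbf 1\{e\notin S_k\}\big]=p_k(e)[1-p_k(e)]^+\,\E\Delta_e\le\E\big[\Delta_e\mathbf 1\{e\in S_k\}\big].
\]
Fix an optimal feasible subset of $S_k\cup H_k$. It has at most $d$ elements, and $\Delta_e=0$ for every newly reported $e$ outside it. The right-hand sides therefore sum to at most $d$.

Thus $\E\Phi_{k+1}\le(1-\eta)\E\Phi_k+d$. Since $\Phi_1\le1$, we get $\E\Phi_k\le d/\eta$ for all $k$. Also $\E|H_k|\le Cd$. Each of the $T$ rounds uses $O(Cd/\eps)$ messages on average, including rebroadcasts. Step 1 and the final announcement use at most $d+1$ more.
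\end{IEEEproof}

Next we check that the definition of $\gamma$ carries over from links to elements.

\begin{lemma}\label{lem:lift}
For $x\in\mathcal P$, we have $\E\,v(\Pi(Cx))\ge\gamma\, w\cdot x$.
\end{lemma}
\begin{IEEEproof}
Let $\bar x_i=\sum_\ell x(i,\ell)$, so that $\bar x\in P$. Let $\bar w_i=\sum_\ell w_{(i,\ell)}x(i,\ell)/\bar x_i$, with $\bar w_i=0$ if $\bar x_i=0$. The set of links that have a ringing element is distributed as $\Pi(C\bar x)$. Given this set, the first ringing element of link $i$ has mean weight $\bar w_i$. Choose the best schedule in the set for the weights $\bar w$, and use these first elements. This gives $\E\,v(\Pi(Cx))\ge\E\,v_{\bar w}(\Pi(C\bar x))\ge\gamma\,\bar w\cdot\bar x=\gamma\,w\cdot x$.
\end{IEEEproof}

\begin{lemma}\label{lem:val}
$\E\,v(S_T)\ge(\gamma-5\eps)\,v(X)$.
\end{lemma}
\begin{IEEEproof}
We first show that a true element is seldom pivotal. Fix $e\in X$, and note that $y_k(e)=0$ once $e\in S_k$. Let $k'$ be the last round with $e\notin S_{k'}$, if there is one. Then $p_{k'}(e)<1$, so $p_{k'+1}(e)<2$. Using $1+y\ge2^y$ on $[0,1]$ and $1-\eta\ge2^{-2\eta}$, we get $\sum_ky_k(e)\le\log_2(2N)+2\eta T$. Hence, on every sample path,
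\begin{equation}\label{eq:rare}
\frac{(1+\eps)C}{T}\sum_{k=1}^Ty_k(e)\le(1+\eps)(\eps^2+2\eps)\le3\eps .
\end{equation}

Next, put $G_k=\sum_{e\in U}w_ex_k(e)(\gamma-Cy_k(e))$. Given $x_k$ and $S_k$, integrate \eqref{eq:der} over $u\in[0,1]$ with $F(H)=v(S_k\cup H)$. By Lemma~\ref{lem:lift},
\[
C\sum_ew_ex_k(e)\,\E y_k(e)=\E\,v(S_k\cup\Pi(Cx_k))-v(S_k)\ge\gamma\,w\cdot x_k-v(S_k).
\]
Removing the conditioning gives
\begin{equation}\label{eq:gain}
\E G_k\le\E\,v(S_k)\le\E\,v(S_T).
\end{equation}

Finally, let $z$ be the indicator of an optimal feasible set $I^*\subseteq X$. Every element of $U$ has weight at most $v(X)$, so
\[
\mathrm{KL}(z\|x_1)=(\ln n-1)v(X)+\frac1n\sum_{e\in U}w_e\le v(X)\ln n .
\]
Write $a_k(e)=\eta(\gamma-Cy_k(e))$, and note that $|a_k(e)|\le\eps$. All $x_k$ are strictly positive, because $\mathcal P$ contains a positive vector and $z\ln z$ has slope $-\infty$ at zero. A Bregman projection onto a convex set does not increase the divergence from any point of that set \cite[Lemma 11.3]{CBL}. Therefore
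\[
\mathrm{KL}(z\|x_{k+1})-\mathrm{KL}(z\|x_k)\le\mathrm{KL}(z\|\tilde x_k)-\mathrm{KL}(z\|x_k)=\eta G_k-\sum_{e\in I^*}w_e\ln(1+a_k(e)).
\]
We have $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, and $(\gamma-Cy)^2\le1+C^2y$ for $y\in[0,1]$. So
\[
\ln(1+a_k(e))\ge\eta\big(\gamma-\eps-(1+\eps)Cy_k(e)\big).
\]
Sum over $k$, and use \eqref{eq:rare} and $\mathrm{KL}\ge0$. This yields
\[
\frac1T\sum_{k=1}^TG_k\ge\Big(\gamma-4\eps-\frac{\ln n}{\eta T}\Big)v(X)\ge(\gamma-5\eps)v(X).
\]
The lemma now follows from \eqref{eq:gain}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Since $v(S_T)\le v(X)$, the weighted service satisfies
\[
W\cdot D=[1-\beta M]^+v(S_T)\ge v(S_T)-\beta Mv(X).
\]
For large $c_0$, Lemma~\ref{lem:msg} gives $\beta\E M\le\eps$. By Lemma~\ref{lem:val}, $\E[W\cdot D]\ge\alpha v(X)$ for every $W$ and every rate vector.

The rest is the usual drift argument for approximate Max-Weight \cite{ESP}. Arrivals and rates are bounded, and each $W_i$ is refreshed every $N$ slots. So for $t\le s<t+\tau$, both $Q(s)$ and $W(s)$ are within a constant of $Q(t)$. Squaring the queue recursion and applying \eqref{eq:load} with $q=Q(t)$ gives
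\[
\E\|Q(t+\tau)\|_2^2-\E\|Q(t)\|_2^2\le B-2\zeta\sum_i\E Q_i(t)
\]
for a constant $B$. Summing over $t$ proves stability.

For a channel law and $\lambda\in\alpha'\Lambda_h$ with $0<\alpha'<\alpha$, take $\tau=1$. The left side of \eqref{eq:load} is then at least $(\alpha/\alpha'-1)\,q\cdot\lambda$, so \eqref{eq:load} holds.
\end{IEEEproof}

\section{Performance Limits with Correlated Channels}\label{sec:conv}
The lower bounds in this section and the next apply to all policies. They remain true if the policy knows the channel law and the arrival rates, and if broadcasts are free and of any length.

We begin by reducing policies to searches. On an ON/OFF channel, a \emph{$b$-search} examines distinct links one at a time, adaptively and deterministically. Before each examination it names one of the two states as \emph{costly}. It stops no later than the $b$th costly outcome. Its \emph{yield} is $v_w$ of the set of examined ON links.

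\begin{lemma}\label{lem:red}
Let $X$ be the set of ON links under an ON/OFF channel law, and let $w\ge0$. Suppose that every $b$-search has mean yield at most $\sigma$, where $\sigma<\alpha\,\E v_w(X)$. Then no policy with budget $b$ achieves the fraction $\alpha$.
\end{lemma}
\begin{IEEEproof}
Fix a slot, and condition on the past, the arrivals and all coins. Given the broadcasts so far, each link decides whether to report by a function of its own state. Simulate the slot, handling the links of each round in a fixed order. Examine a link the first time that it would report in at least one state, and name such a state as costly.

After $b$ costly outcomes the slot is full and nothing is served, so we may stop. Otherwise every scheduled link has been examined. Thus $\E[w\cdot D(t)]\le r_1\sigma$. Choose $\alpha'<\alpha$ and $\lambda\in\alpha'\Lambda_h$ with $w\cdot\lambda=\alpha'r_1\E v_w(X)>r_1\sigma$. Then $\E[w\cdot Q(t)]$ grows linearly.
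\end{IEEEproof}

The next lemma lets us work with bounded weights.

\begin{lemma}\label{lem:trim}
If $\gamma(C)<g\le1$, there are $w\in[0,2]^N$ and $x\in P$ with $w\cdot x\ge1-2/C$ and $\E v_w(\Pi(Cx))<g$. In particular, $v_w\le2d$.
\end{lemma}
\begin{IEEEproof}
Take $w\ge0$ and $x\in P$ with $w\cdot x=1$ and $\E v_w(\Pi(Cx))<g$. Let $J=\{i:w_i>2\}$ and $a=C\sum_{i\in J}x_i$. We claim that $\sum_{i\in J}w_ix_i\le2/C$. This is clear if $a=0$.

Otherwise, $2(1-e^{-a})\le\E v_w(\Pi(Cx))<1$, so $e^{-a}>1/2$. Link $i\in J$ is the first link of $J$ to ring, and rings by time $1$, with probability $Cx_i(1-e^{-a})/a\ge Cx_ie^{-a}\ge Cx_i/2$. Scheduling that link alone shows that $(C/2)\sum_{i\in J}w_ix_i<1$, as claimed. Now set $w_i=0$ on $J$.
\end{IEEEproof}

\begin{theorem}\label{thm:conv}
Let $0<\eps\le1/4$ and $1\le b\le\eps C/(2d\ln(1/\eps))$. There is an ON/OFF channel law for which no policy with budget $b$ achieves the fraction $\gamma(C)+4\eps$.
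\end{theorem}
\begin{IEEEproof}
Put $\alpha=\gamma(C)+4\eps$. If $\alpha>1$, apply Lemma~\ref{lem:red} with unit weights and all links ON. Otherwise take $w$ and $x$ from Lemma~\ref{lem:trim} with $g=\gamma(C)+\eps$. Since $C\ge2/\eps$, we have $w\cdot x\ge1-\eps$.

Let $C_0=2db/\eps$ and $p_i=\min(1,C_0x_i)$. Let $Y$ contain each link $i$ independently with probability $p_i$. Let $I$ be an independent random schedule with $\Pr[i\in I]=x_i$. The set of ON links is $X=Y\cup I$. Then $\E v_w(X)\ge1-\eps$.

We first bound the value of $Y$. Since $C\ge C_0\ln(1/\eps)$, concavity gives $1-e^{-Cx_i}\ge(1-\eps)p_i$. So $\Pi(Cx)$ can be coupled to contain a set obtained by keeping each link of $Y$ independently with probability $1-\eps$. Hence $\E v_w(Y)\le g/(1-\eps)$.

We next show that a $b$-search rarely notices $I$. Let $s_i$ be the probability that its run on $Y$ examines link $i$. That event is independent of whether $i\in Y$, and the outcome is costly with probability at least $p_i(1-p_i)$. Thus $\sum_is_ip_i(1-p_i)\le b$. The runs on $X$ and $Y$ differ only if the run on $Y$ examines a link of $I\setminus Y$. This has probability at most
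\[
\sum_is_i(1-p_i)x_i=\frac1{C_0}\sum_is_ip_i(1-p_i)\le\frac{\eps}{2d}.
\]
The mean yield on $X$ is therefore at most $g/(1-\eps)+\eps\le(\alpha-2\eps)/(1-\eps)<\alpha(1-\eps)$. Lemma~\ref{lem:red} completes the proof.
\end{IEEEproof}

Together, Theorems~\ref{thm:ach} and~\ref{thm:conv} compare SPF with all other policies in the same network. Suppose that for each channel law some policy, designed for that law, achieves $\alpha$ with budget $b$. Then $\gamma(C)>\alpha-4\eps$ for $C=2db\eps^{-1}\ln(1/\eps)$. So SPF achieves $\alpha-10\eps$ for all laws, without statistics, with budget $O_\eps(b^2d^3\log(2NL))$.

\section{Performance over Classes of Networks}\label{sec:class}
An interference model defines a class of networks. We call a nonempty class $\mathcal C$ \emph{hereditary} if it is closed under deleting links. Define
\[
\gamma^*_d=\lim_{C\to\infty}\ \inf\{\gamma_\I(C):\I\in\mathcal C\text{ has rank at most }d\},\qquad\gamma^*=\inf_d\gamma^*_d .
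\]

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be a hereditary class and let $0<\alpha\le1$.
\begin{enumerate}
\item[(a)] If $\alpha<\gamma^*$, there is a function $f$ with the following property. In every network of $\mathcal C$, SPF with suitable parameters achieves $\alpha$ for every channel law whenever $b\ge f(d)\log(2NL)$.
\item[(b)] If $\alpha>\gamma^*$, there are $c>0$ and $d_0$ with the following property. For every large $N$, some network in $\mathcal C$ with at most $N$ links and rank at most $d_0$ has an ON/OFF channel law for which no policy with $b\le cN$ achieves $\alpha$.
\item[(c)] The network in (b) also has an ON/OFF channel law with independent links for which no policy with $b\le cN^{1/d_0}$ achieves $\alpha$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:conv} does not give (b), since a network with small $\gamma(C)$ may have far more than $C$ links. The following lemma extracts a small obstruction from any such network. It consists of many schedules that overlap only in a common core and lose their value when mixed.

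\begin{lemma}\label{lem:sun}
For integers $m\ge d\ge1$ and $0<\eps\le1/4$ there is $C$ with the following property. Let $\I$ have rank at most $d$, and let $\gamma(C)+6\eps<\alpha\le1$. Then there are weights $w_i\in[0,2]$, schedules $I_1,\dots,I_m$ and a \emph{core} $K\subseteq\bigcup_jI_j$ such that the \emph{petals} $I_j\setminus K$ are pairwise disjoint and
\begin{equation}\label{eq:sun}
V+2\eps\le\alpha\mu .
\end{equation}
Here $\mu=\frac1m\sum_jw(I_j)$, and $V$ is the maximum of $v_w(K\cup Z)$ over sets $Z$ that consist of at most one link from each petal.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sun}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For (a), put $\eps=(\gamma^*-\alpha)/9$. For each $d$ there is $C_d$ such that $\gamma(C_d)\ge\alpha+6\eps$ in all networks of $\mathcal C$ of rank at most $d$. Apply Theorem~\ref{thm:ach}.

Now let $\alpha>\gamma^*$. Choose $d=d_0$ with $\gamma_d^*<\alpha$, and put $\eps=(\alpha-\gamma^*_d)/7$ and $m=\lfloor N/d\rfloor$. For the $C$ of Lemma~\ref{lem:sun}, some network of $\mathcal C$ of rank at most $d$ has $\gamma(C)<\alpha-6\eps$. Apply the lemma and delete all links outside $\bigcup_jI_j$. The remaining network is in $\mathcal C$ and has at most $N$ links. In both channels below, the core is always ON.

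For (b), let $Y$ consist of the core and one uniformly chosen link from each nonempty petal, chosen independently. Obtain $X$ from $Y$ by turning ON one whole petal, chosen uniformly and independently. Then $v_w(Y)\le V$ and $\E v_w(X)\ge\mu$.

Run a $b$-search on $Y$. When it first enters a petal with at least two links, the outcome is costly with probability at least $1/d$. So it enters at most $db$ such petals on average. The runs on $X$ and $Y$ coincide unless the chosen petal is one of these, which has probability at most $db/m$. The mean yield on $X$ is thus at most $V+2d^2b/m$. If $b\le\eps m/(2d^2)$, this is less than $\alpha\mu$ by \eqref{eq:sun}, and Lemma~\ref{lem:red} applies.

For (c), turn each petal link ON independently with probability
\[
p=\big(m^{-1}\ln(2d/\eps)\big)^{1/d}.
\]
For large $N$ we have $p\le1/2$. Using extra coins, give each petal an event of probability exactly $p^d$ on which it is entirely ON, independently across petals. Some event occurs with probability at least $1-\eps/(2d)$. Given this, a uniformly chosen petal among those whose event occurs is uniform among all $m$ petals. Hence $\E v_w(X)\ge\mu-\eps$, and \eqref{eq:sun} gives $\alpha\E v_w(X)\ge V+\eps$.

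Each examination of a petal link is costly with probability at least $p$. So a $b$-search makes at most $b/p$ such examinations on average. At each one, the conditional probability that this link and some still unexamined link of its petal are both ON is at most $dp^2$. The search therefore finds two ON links in one petal with probability at most $bdp$. Its mean yield is at most $V+2d^2bp$. This is less than $V+\eps$ if $b<\eps/(2d^2p)$, and that bound has order $N^{1/d}$. Lemma~\ref{lem:red} completes the proof.
\end{IEEEproof}

\section{Results for Specific Interference Models}\label{sec:ex}
We now evaluate $\gamma$ for three standard models. In a \emph{matroid} network the schedules are the independent sets of a matroid, as for one cell or several orthogonal cells. In a \emph{node-exclusive} network the links are the edges of a graph and the schedules are its matchings. In a \emph{conflict graph} the schedules are the sets of pairwise non-conflicting links. Its \emph{interference degree} is at most $\kappa\ge1$ if no link conflicts with more than $\kappa$ links of any one schedule.

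\begin{theorem}\label{thm:ex}
Let $0<\eps\le1/4$.
\begin{enumerate}
\item[(a)] In a matroid network, $\gamma(C)\ge1-e^{-C}$.
\item[(b)] In a node-exclusive network, $\gamma(C)\ge1-2\eps$ for some $C=O(\eps^{-2}\log(1/\eps))$.
\item[(c)] In a conflict graph of interference degree at most $\kappa$, $\gamma(C)\ge1/(\kappa+1/C)$. The class of these graphs has $\gamma^*=1/\kappa$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ex}.
\end{IEEEproof}

\subsection{Matroid and Node-Exclusive Networks}
Both classes have $\gamma^*=1$. By Theorem~\ref{thm:ach}, SPF achieves any fixed fraction below $1$ with budget $O(d\log(2NL))$.

\subsection{Conflict Graphs}
SPF achieves any fixed fraction below $1/\kappa$ with budget $O(d\log(2NL))$. The fraction $1/\kappa$ is the classical guarantee of maximal scheduling \cite{CKLS}, where it is the price of a simple algorithm. Theorem~\ref{thm:main} shows that it is also a limit set by information. With budget $o(N)$, no policy guarantees a larger constant fraction over this class, whatever its computing power.

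\subsection{The Exponent of $C$ Cannot Be Reduced}
Consider the network of $m$ pairs from the introduction, which has $d=2$. Use the channel in the proof of Theorem~\ref{thm:main}(b), with an empty core and unit weights. Here $V=1$ and $\mu=2$, so any fixed fraction above $1/2$ needs $b=\Omega(m)$. We show that $\gamma(C)\ge3/4$ for $C=28\sqrt m$. It follows that $C^2$ in Theorem~\ref{thm:ach} cannot be replaced by a smaller power of $C$.

Write $x\in P$ as $\sum_J\theta_J\mathbf 1_J$ over nonempty schedules, with $\sum_J\theta_J\le1$. Replace each pair with $\theta_J<1/(10m)$ by two single-link terms with the same coefficient. The coefficients now sum to some $s\le1.1$. The set $\Pi(Cx)$ is distributed as the union of independent sets $\Pi(C\theta_J\mathbf 1_J)$.

Each of these sets equals $J$ with probability at least $1-e^{-3\theta_J}$. This is clear for single links. For a pair with $C\theta_J\ge4$, use $(1-e^{-4})^2\ge1-e^{-3}$. For any other pair, use $(1-e^{-C\theta_J})^2\ge C^2\theta_J^2/25\ge3\theta_J$.

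We may therefore attach independent clocks of rates $3\theta_J$ to the terms, so that $J$ is present whenever its clock rings by time $1$. Scheduling the first term to ring gives mean weight $s^{-1}(1-e^{-3s})\,w\cdot x\ge\frac34\,w\cdot x$.

\section{Conclusion}\label{sec:end}
We have studied scheduling with costly broadcasts and reports under general interference constraints. In every network, the oversampled correlation gap determines the worst-case achievable fraction, up to an additive error and a change of budget that is polynomial in the budget, the rank and $\log(2NL)$. Every hereditary class has a threshold. Below it, logarithmic feedback suffices at each fixed rank, and above it the worst case needs linear feedback. We have not analyzed delay or collisions among reports, and the factor of $d$ in Theorem~\ref{thm:conv} may not be necessary.

\appendices
\section{Proof of Lemma \ref{lem:sun}}\label{app:sun}
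Put $\delta=\eps/(2d)$, $\theta=\eps/(md)^2$ and $J=(md)^d$. Choose $C\ge2/\eps$ so large that
\begin{equation}\label{eq:C}
\frac d\theta e^{-C\theta}\le\delta,\qquad
(1-\delta/J)^{\lfloor C/2\rfloor}+\Pr[\mathrm{Poisson}(Cd)<Cd/2]\le\delta .
\end{equation}
This choice depends only on $m$, $d$ and $\eps$. Take $w$ and $x$ from Lemma~\ref{lem:trim} with $g=\alpha-6\eps$. Draw independent schedules $I_1,\dots,I_m$ with $\Pr[i\in I_j]=x_i$. Then $\E\mu\ge1-\eps$.

Let $K_0=\{i:x_i\ge\theta\}$ and $K=K_0\cap\bigcup_jI_j$. Since $\sum_ix_i\le d$, we have $|K_0|\le d/\theta$. Some two petals intersect with probability at most
\[
\frac{m^2}2\sum_{i\notin K_0}x_i^2\le\frac{m^2\theta d}2=\delta .
\]

Pad each $I_j$ with blanks to a list of length $d$, and shuffle the lists independently. An entry in a fixed position equals link $i$ with probability $x_i/d$. Let $V_0$ be the maximum of $v_w(K_0\cup Z)$ over sets $Z$ formed from one entry in each of $d$ distinct lists. A schedule has at most $d$ links, so $V\le V_0$ when the petals are disjoint.

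There are at most $J$ choices of lists and positions, and each gives $d$ independent entries. Let $q(s)$ be the probability that $v_w(K_0\cup Z)>s$ for a set $Z$ of $d$ independent entries. We claim that for all $s\ge0$,
\begin{equation}\label{eq:tail}
\Pr[V_0>s]\le\Pr[v_w(K_0\cup\Pi(Cx))>s]+\delta .
\end{equation}
If $q(s)\le\delta/J$, the left side is at most $\delta$ by the union bound. Otherwise, realize $\Pi(Cx)$ as the set of links among a $\mathrm{Poisson}(Cd)$ number of independent entries, and split these entries into groups of $d$. By \eqref{eq:C}, with probability at least $1-\delta$ some group $Z$ has $v_w(K_0\cup Z)>s$. The right side of \eqref{eq:tail} is then at least $1$. This proves the claim.

Integrate \eqref{eq:tail} over $s\in[0,2d]$. By \eqref{eq:C}, we also have $K_0\subseteq\Pi(Cx)$ with probability at least $1-\delta$. Hence
\[
\E V_0\le\E v_w(\Pi(Cx))+4d\delta\le\alpha-4\eps ,
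\]
and so $\E[\alpha\mu-V_0]\ge3\eps$. Outcomes with intersecting petals contribute at most $2d\delta=\eps$ to this mean. Therefore some outcome with disjoint petals has $\alpha\mu-V_0\ge2\eps$, which gives \eqref{eq:sun}.

\section{Proof of Theorem \ref{thm:ex}}\label{app:ex}
\subsection{Matroid Networks}
This is the argument of \cite{CCPV}. The weighted rank function $v_w$ of a matroid is monotone and submodular. So $\sum_ix_i(v_w(S\cup\{i\})-v_w(S))\ge w\cdot x-v_w(S)$ for $x\in P$ and every $S$. By \eqref{eq:der}, the function $G(u)=\E v_w(\Pi(uCx))$ satisfies $G'\ge C(w\cdot x-G)$. Hence $G(1)\ge(1-e^{-C})\,w\cdot x$.

\subsection{Node-Exclusive Networks}
Sampling from a fractional matching is a standard device; see \cite{Wajc}. By Edmonds' theorem \cite{Edmonds}, a nonnegative vector lies in $P$ exactly when it puts mass at most $1$ at each node and at most $(h-1)/2$ inside each node set of odd size $h$.

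Take an independent $\mathrm{Poisson}(Cx_i)$ number of copies of each edge $i$. Call a copy \emph{bad} in either of two cases:
\begin{itemize}
\item one of its ends meets more than $(1+\eps)C$ copies;
\item it lies inside a node set of odd size $h\ge3$ that is connected by the copies inside it and contains more than $(1+\eps)C(h-1)/2$ copies.
\end{itemize}
Give every other copy mass $1/((1+\eps)C)$. The node constraints then hold. For an odd node set, split it into the components formed by the good copies inside it. An even component has mass at most half its size, by the node constraints. An odd component satisfies its own odd-set constraint, and at least one component is odd. So the resulting vector lies in $P$.

The Mecke formula \cite[Theorems 4.1 and 4.4]{LP} evaluates a mean sum over tuples of distinct Poisson points by adding the tuple to an independent sample and integrating against the intensity. It gives
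\[
\E v_w(\Pi(Cx))\ge\frac1{1+\eps}\sum_iw_ix_i\Pr[\text{an added copy of $i$ is good}].
\]
Let $\eps C\ge4$. By the Chernoff bound, the added copy is bad for the first reason with probability at most $2e^{-\eps^2C/12}$.

If it is bad for the second reason, it extends to a spanning tree of copies on the offending set. There are at most $4^{h-1}$ rooted plane trees on $h$ nodes, and the intensity at each node is at most $C$. So the trees on $h$ nodes through the added copy have total intensity at most $(4C)^{h-1}$.

Given such a tree, the number of other copies inside its node set is Poisson with mean at most $\nu=C(h-1)/2$. It must exceed $(1+\eps)\nu-(h-1)\ge(1+\eps/2)\nu$, which has probability at most $e^{-\eps^2\nu/12}$. The added copy is thus bad with probability at most
\[
2e^{-\eps^2C/12}+\sum_{h\ge3}\big(4Ce^{-\eps^2C/24}\big)^{h-1}.
\]
This is at most $\eps$ when $C$ is a large constant times $\eps^{-2}\log(1/\eps)$. Then $\gamma(C)\ge(1-\eps)/(1+\eps)\ge1-2\eps$.

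\subsection{Conflict Graphs}
Scan the links in decreasing order of weight. Call a link \emph{free} if it conflicts with no link chosen earlier, and choose it if it is free and lies in $\Pi(Cx)$. Whether a link is free is independent of its own clock.

Fix an initial segment $O$ of the order, and let $k_O$ be the mean number of chosen links in it. A chosen link and its neighbors have total $x$-mass at most $\kappa$. Any link of $O$ that is neither chosen nor adjacent to a chosen link of $O$ is free and absent from the sample. Since $ae^{-a}\le1-e^{-a}$,
\[
\sum_{i\in O}x_i\le\kappa k_O+\sum_{i\in O}x_ie^{-Cx_i}\Pr[i\text{ is free}]\le(\kappa+1/C)\,k_O .
\]
The vector $w$ is a nonnegative combination of indicators of initial segments. Hence $\gamma(C)\ge1/(\kappa+1/C)$, and $\gamma^*\ge1/\kappa$.

For the reverse bound, take $m$ groups of $\kappa$ links, where two links conflict exactly when they lie in different groups. This network has rank $\kappa$ and interference degree at most $\kappa$. With $w_i=1$ and $x_i=1/m$ we have $w\cdot x=\kappa$. The sample contains two links of one group with probability at most $\kappa^2C^2/m$. So $\gamma(C)\le1/\kappa+\kappa^2C^2/m$. Letting $m\to\infty$ for each fixed $C$ gives $\gamma^*\le1/\kappa$.

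\end{document}
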